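\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Pb}{\bar\Phi}

\begin{document}

\title{The Regret Cost of Controlling Type-I Error Inflation\\ in Post-Bandit Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a bandit experiment, a conventional $Z$-test may reject a true null more often than its nominal level. Existing analyses bound the additive error under particular algorithms, which says little about small $p$-values. We study the multiplicative error and optimize over all algorithms. For Gaussian bandits with horizon $T$, we require the two-sided test of each arm mean to have Type-I error at most $\Lambda\alpha$ at every level $\alpha$. The smallest possible worst-case regret is then $T^{1/\Lambda+o(1)}$ for $1<\Lambda\le2$, and $\Theta(\sqrt T)$ for $\Lambda>2$. Thus any factor above two repairs the textbook $p$-value, in finite samples, under a suitable minimax-rate algorithm, and no factor below two can. We also find the exact exponents for one-sided tests, for the two-sample test, for gap-dependent regret, and for levels restricted to lie above a floor. Finally, every algorithm with the logarithmic regret guarantee of \texttt{UCB1} inflates the Type-I error by a factor $\Omega(\log T)$ at some level.
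\end{abstract}

\section{Introduction}

Data collected by a learning algorithm are often analyzed with tools built for a fixed sample. An analyst is handed the sample size and the sample mean of each option, computes a $Z$-statistic, and reports a $p$-value. This number may later be compared with a threshold that nobody had chosen when the experiment was run. For example, a platform that screens many experiments and controls the false discovery rate uses a whole range of thresholds, most of them far below $5\%$.

Under i.i.d.\ Gaussian sampling this is harmless, because the null probability of $\{p\le\alpha\}$ equals $\alpha$ for every $\alpha$. Under a multi-armed bandit (MAB) algorithm the equality fails. \citet{wcl} quantify the failure for the index $x+f_t/\sqrt n$, which they call \texttt{UCB}-f. Regret is of order $f_T^2$, while the left-tailed test of a tied-optimal arm has excess Type-I error of order $1/f_T$. They point out that the \emph{relative} distortion grows as the test becomes more stringent: in their example it is $36\%$ at level $5\%$ and $47\%$ at level $1\%$. They close by asking how algorithms should be designed to serve both learning and inference.

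Their expansion, like the Berry--Esseen bounds available for other algorithms, has an additive remainder. It gives no information on relative error once $\alpha$ falls below that remainder. What the analyst needs is a bound $\PP(p\le\alpha)\le\Lambda\alpha$ for all $\alpha$, since then $\Lambda p$ is a valid $p$-value. This leads to the following questions:\\

\emph{Can a low-regret algorithm keep the conventional $p$-value correct up to a constant factor? How much regret does a given factor cost?}\\

We answer both questions for Gaussian rewards, with lower bounds that apply to every algorithm and one family of algorithms that attains all of the resulting exponents.

\subsection{Contributions}

\emph{The exact regret--inflation exponents.}
For the two-sided test of an arm mean, we prove that the smallest worst-case regret compatible with inflation at most $\Lambda$ is
\[
T^{1/\Lambda+o(1)}\quad\text{if }1<\Lambda\le2,
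\qquad\qquad
\Theta(\sqrt T)\quad\text{if }\Lambda>2 .
\]
A constant in the inferential guarantee therefore becomes an exponent in the regret. Theorem~\ref{thm:minimax} also covers the left-tailed test, whose critical factor is three, and the two-sample test, whose critical factor is two. It further treats the case in which only levels above a floor $\alpha_0$ matter. Theorem~\ref{thm:gap} gives the exponents for gap-dependent regret, the scale on which \citet{wcl} state their regret--bias trade-off.

\emph{Implications for post-bandit inference.}
For every $\Lambda>2$ there is an algorithm with $O(\sqrt T)$ regret under which the usual interval, computed at level $\alpha/\Lambda$, has coverage at least $1-\alpha$. This holds for every level, horizon and instance, including ties and near-ties, and it needs no estimate of the gaps or of the number of optimal arms. Logarithmic regret admits no such repair: Theorem~\ref{thm:log} shows that it forces inflation of order at least $\log T$.

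\emph{The quantity that governs inflation.}
Inflation is controlled by an \emph{elasticity}, which compares the growth of an arm's gap with the growth of the evidence that the algorithm collects against it. Our lower bound shows that inflation limits how many scales of the gap can share one scale of the $Z$-statistic. Our algorithm uses this capacity fully by randomizing the final sample sizes of eliminated arms.

\subsection{Other related work}

Stability of the allocation implies asymptotic normality \citep{laiwei}. \citet{hkz} and \citet{halder} obtain Kolmogorov-distance bounds for \texttt{UCB} and for regularized mirror descent, and \citet{wcl} identify the leading term for \texttt{UCB}-f. These bounds are additive, and the algorithms have worst-case regret $\omega(\sqrt T)$. Indeed, \citet{chenlu} show that minimax-rate algorithms cannot be stable; see also \citet{wyz}. Our guarantee does not use stability. Other approaches replace the statistic or its critical value, by reweighting \citep{hadad}, by simulation \citep{cho}, or by time-uniform concentration \citep{howard}. The first two give asymptotic guarantees. The last holds for every algorithm, with a correction that grows with the sample size.

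\citet{slw} and \citet{mcw} characterize trade-offs between regret and the precision of a freely chosen estimator or interval. There the obstacle is that suboptimal arms receive few observations. Here the statistic is fixed, and the question is whether its tail probabilities can be trusted.

Our techniques draw on sequential analysis. Integrating the likelihood over a range of alternatives is the method by which \citet{laisiegmund} approximate the size of repeated significance tests, and the integral $\int d\delta/\delta$ in our lower bound already appears in that theory \citep{siegmund}. \citet{woodroofe86,woodroofe89} averages coverage probabilities over the parameter, and \citet{farrell} derives sample-size lower bounds from the many scales of an unknown drift. \citet{proschan} compute the largest inflation that a two-stage design can cause. We ask instead for the smallest inflation compatible with a regret budget. Our algorithm combines successive elimination \citep{evendar} with the systematic rounding of \citet{madow}.

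\subsection{Notation}
Let $\phi$ and $\Phi$ be the standard normal density and CDF. Put $\Pb=1-\Phi$, $z_\alpha=\Pb^{-1}(\alpha)$ and $\phi_v(x)=\phi(x/v)/v$. We write $x_+=x\vee0$, $x_-=(-x)\vee0$ and $[K]=\{1,\dots,K\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ depend only on $K$ and $\Lambda$.

\section{The MAB model}

Fix $K\ge2$. Arm $a$ has an i.i.d.\ sequence of $\mathcal N(\mu_a,1)$ rewards, independent across arms. An instance is a vector $\mu\in[0,1]^K$. Let $\bar X_a(n)$ be the mean of the first $n$ rewards of arm $a$, and let $\bar Y_a(n)=\bar X_a(n)-\mu_a$. An algorithm makes $T\ge K$ sequential pulls and pulls each arm at least once. It may know $T$ and may randomize. Write $N_a$ for the final number of pulls of arm $a$, and $\bar X_a=\bar X_a(N_a)$.

With gaps $\Delta_a=\max_c\mu_c-\mu_a$, the regret is $\Reg_T(\mu)=\sum_a\Delta_a\E_\mu N_a$. We measure it in two ways:
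\[
\mathsf R=\sup_\mu\Reg_T(\mu),
\qquad
\mathsf F=\sup_{\mu:\,\max_a\Delta_a>0}\ \frac{\Reg_T(\mu)}{\sum_{a:\Delta_a>0}1/\Delta_a}.
\]
The coefficient $\mathsf F$ plays the role that $f_T^2$ has for \texttt{UCB}-f.

The conventional statistics, centered at the true parameter, are
\[
Z_a=\sqrt{N_a}\,(\bar X_a-\mu_a),
\qquad
Z_{12}=\frac{(\bar X_1-\bar X_2)-(\mu_1-\mu_2)}{\sqrt{1/N_1+1/N_2}} .
\]
We consider three tests. The \emph{two-sided} test has $p=2\Pb(|Z_a|)$, and the \emph{left-tailed} test has $p=\Phi(Z_a)$. The \emph{two-sample} test, which we consider only for $K=2$, has $p=2\Pb(|Z_{12}|)$.

\begin{definition}[Inflation factor]
For a given test and a floor $\alpha_0\in[0,1)$, the inflation factor of an algorithm is
\[
\mathsf I(\alpha_0)=\sup_{\mu}\ \max_a\ \sup_{\alpha_0<\alpha\le1}\frac{\PP_\mu(p\le\alpha)}{\alpha}.
\]
Let $\mathsf R^\star_T(\Lambda,\alpha_0)$ be the infimum of $\mathsf R$ over algorithms with $\mathsf I(\alpha_0)\le\Lambda$. Let $\mathsf F^\star_T(\Lambda)$ be the infimum of $\mathsf F$ over algorithms with $\mathsf I(0)\le\Lambda$.
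\end{definition}

Round-robin sampling has $\mathsf I(0)=1$, so the constraint can be met for every $\Lambda\ge1$.

\section{Elimination with Randomized Padding}

\subsection{Elasticity}
This subsection gives intuition and is not used in the proofs. Suppose that an arm with observed gap $y$ ends with about $b(y)$ observations. Its statistic for the null hypothesis of a tie is then $-\zeta(y)$, where $\zeta(y)=y\sqrt{b(y)}$. Under that null, the chance of ending with observed gap in $dy$ is about
\[
\sqrt{b(y)}\,\phi(\zeta)\,dy=\frac{d\log y}{d\log\zeta}\,\phi(\zeta)\,d\zeta .
\]
The normal density is thus multiplied by the \emph{elasticity} $\gamma=d\log y/d\log\zeta$. Explore-then-commit has constant $b$, so $\gamma=1$. Paying the same regret at every gap means $b(y)\propto1/y$, so $\gamma=2$.

The two-sample test is inflated by $\gamma$. For the mean of a narrowly optimal arm, two kinds of outcome contribute. The ordinary one, in which the arm receives most pulls, has weight one in each tail. The one in which the arm is mistakenly abandoned adds weight $\gamma$ to the left tail. The left-tailed and two-sided tests are therefore inflated by $1+\gamma$ and $1+\gamma/2$.

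For an index $x+B(n)$, the fluid equation $B(b(y))=y$ gives $\gamma=(1-\zeta/\Gamma)^{-1}$, where $\Gamma=-2n^{3/2}B'(n)$ is the effective exploration rate of \citet{wcl}. The square-root bonus is exactly the singular case $\zeta=\Gamma$.

\subsection{The algorithm}
The parameters are a spread $\ell$, an elasticity $\gamma>0$, and two gap scales $0<y_0\le y_\star$. Define the continuous \emph{profile} $b$ by $b(y)=4\ell/y_0^2$ for $0\le y\le y_0$ and
\[
\frac{d\log b}{d\log y}=
\begin{cases}
2/\gamma-2,& y_0<y<y_\star,\\
-1,& y_\star<y<y_\star\vee1,\\
0,& y>y_\star\vee1.
\end{cases}
\]
Put $\zeta(y)=y\sqrt{b(y)}$. On the three displayed ranges, $d\log\zeta/d\log y$ equals $1/\gamma$, $1/2$ and $1$. Set
\[
\bar z=\zeta(y_\star)=2\sqrt\ell\,(y_\star/y_0)^{1/\gamma}.
\]
Let $y_j=2^jy_0$, and let $J$ be the least index with $y_J\ge y_\star\vee1$. Finally, let $\kappa=\max\{1,2-2/\gamma\}<2$ and $m_j=\lceil y_0^{-2}2^{-\kappa j}\rceil$.

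\begin{definition}[Padded elimination]\label{def:alg}
All arms are initially active.
\begin{enumerate}[label=\textup{\arabic*.}]
\item \emph{Pilot.} For $j=J,J-1,\dots,0$, bring each active arm to $m_j$ observations. If $j\ge1$, remove every arm whose sample mean trails the leader's by more than $y_j$. If $j=0$, remove all arms but one leader, the \emph{winner} $W$. An arm $a$ removed at stage $j$ is a \emph{loser}, with gap estimate $G_a=y_j$.
\item \emph{Padding.} Independently draw $U\sim\mathrm{Unif}[0,\ell]$ and $U'\sim\mathrm{Unif}[0,1)$. List the losers as $a_1<\dots<a_{K-1}$, and let $B_i=\sum_{k\le i}b(G_{a_k})$, with $B_0=0$. Bring loser $a_i$ to
\[
N_{a_i}=\lfloor e^UB_i+U'\rfloor-\lfloor e^UB_{i-1}+U'\rfloor
\]
observations, and give all remaining pulls to $W$.
\end{enumerate}
\end{definition}

\begin{condition}\label{cond}
We have $y_0\le1/\ell$ and $\sup_y b(y)\le Te^{-2\ell}$. If $\gamma\ge1$, then $y_\star\le1$. If $\gamma<1$, then
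\begin{equation}\label{eq:cond}
e^\ell\,\bar z\,\sup_{y\le1}b(y)\le y_0T^{3/2}.
\end{equation}
\end{condition}

Lemma~\ref{lem:padding} below shows that the algorithm is well defined under this condition when $\ell$ is large. We call the parameters \emph{complete} if either $\gamma\ge1$ and $y_\star=1$, or $\gamma<1$, $y_\star\ge1$ and $\bar z=4\sqrt T$. Complete parameters will protect all levels. Otherwise, only critical values up to $\bar z/2$ are protected.

\section{Main Results}

For each test, let $r=r(\Lambda)$ be the elasticity that corresponds to inflation $\Lambda$. The table defines $r$ and lists the exponents that appear below.
\[
\begin{array}{l|cccc}
\text{test}&r(\Lambda)&2/(2+r)&1/(1+r)&\Lambda\text{ at which }r=2\\\hline
\text{two-sided}&2\Lambda-2&1/\Lambda&1/(2\Lambda-1)&2\\
\text{left-tailed}&\Lambda-1&2/(\Lambda+1)&1/\Lambda&3\\
\text{two-sample}&\Lambda&2/(\Lambda+2)&1/(\Lambda+1)&2
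\end{array}
\]

\subsection{Worst-case regret}

\begin{theorem}\label{thm:minimax}
Fix one of the three tests and $\Lambda>1$, and let $r=r(\Lambda)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose $r\le2$, and let $H=\min\{\log(1/\alpha_0),\,T^{2/(2+r)}\}$. Whenever $H$ is sufficiently large,
\[
\mathsf R^\star_T(\Lambda,\alpha_0)=\sqrt T\;H^{(2-r)/4}\,e^{O(\sqrt{\log H})}.
\]
In particular, $\mathsf R^\star_T(\Lambda,0)=T^{2/(2+r)}e^{O(\sqrt{\log T})}$.
\item Suppose $r>2$. Then $\mathsf R^\star_T(\Lambda,0)=\Theta(\sqrt T)$.
\end{enumerate}
\end{theorem}

Here $e^{O(\cdot)}$ denotes a bound from both sides. For the two-sided test, a relative distortion of $25\%$ costs regret $T^{4/5+o(1)}$, and one of $50\%$ costs $T^{2/3+o(1)}$. The floor shows which levels are responsible. Protecting all levels down to $\alpha_0$ multiplies the minimax regret by $\{\log(1/\alpha_0)\}^{1-\Lambda/2+o(1)}$. The full polynomial cost is reached only when exponentially small levels are included. Above the critical factor, all levels can be protected at a constant multiple of the minimax regret.

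\begin{remark}
As $\Lambda\downarrow1$, the exponent tends to $1$ for an arm mean and to $2/3$ for the two-sample test. The latter is the rate of explore-then-commit, under which $Z_{12}$ is exactly normal. The reason is that the difference of the exploration means has the same covariance with either of the two possible final statistics; compare \citet{robbinssiegmund}.
\end{remark}

\subsection{Gap-dependent regret}

\begin{theorem}\label{thm:gap}
Fix one of the three tests and $\Lambda>1$, and let $r=r(\Lambda)$. As $T\to\infty$,
\[
\mathsf F^\star_T(\Lambda)=T^{1/(1+r)}\,e^{O(\sqrt{\log T})}.
\]
\end{theorem}

On this scale there is no critical factor. Every finite $\Lambda$ forces a polynomial coefficient in front of $\sum_a1/\Delta_a$. For the left-tailed test, which is the one that \citet{wcl} find to be anti-conservative, this coefficient is $T^{1/\Lambda+o(1)}$.

\section{Implication for statistical inference}

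\subsection{Finite-sample intervals at the minimax rate}
Inverting the two-sided test in Theorem~\ref{thm:minimax} gives the following.

\begin{corollary}\label{cor:ci}
For every $\Lambda>2$ and $T\ge K$, there is an algorithm with $\mathsf R\le C\sqrt T$ such that
\[
\PP_\mu\left(|\bar X_a-\mu_a|\le\frac{z_{\alpha/(2\Lambda)}}{\sqrt{N_a}}\right)\ge1-\alpha
\qquad\text{for all }\mu\in[0,1]^K,\ a\in[K],\ \alpha\in(0,1).
\]
\end{corollary}

With $\Lambda$ just above two, the $95\%$ interval uses about $2.24$ standard errors in place of $1.96$. The ratio of the two multipliers tends to one as $\alpha\to0$. The analyst needs only $N_a$ and $\bar X_a$.

\subsection{Algorithms with logarithmic regret}
The standard guarantee of \texttt{UCB1}, with its bonus scaled to the noise, is $\mathsf F=O(\log T)$ \citep[Chapters 7--8]{ls}. This guarantee alone forces unbounded inflation, at levels that are only polynomially small.

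\begin{theorem}\label{thm:log}
For every $F_0\ge1$ there are $c,C>0$, depending only on $K$ and $F_0$, such that the following holds for all large $T$. If $\mathsf F\le F_0\log T$, then on the instance $\mu=(1/2,\dots,1/2)$ there is a level $\alpha\in[T^{-C},1/2]$ with
\[
\PP_\mu(Z_1\le-z_\alpha)\ge c\,\alpha\log T .
\]
\end{theorem}

The two-sided test at level $2\alpha$ is then inflated by at least $(c/2)\log T$. So the first-order cancellation of the two tails, which \citet{wcl} prove at fixed levels, does not protect small $p$-values.

\section{Proof}

\subsection{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:gap}}

Both theorems follow from two propositions. Call an instance \emph{simple} if all arms, except possibly one arm $w$, have the same mean.

\begin{proposition}\label{prop:lower}
Fix a test and $\Lambda>1$, and let $r=r(\Lambda)$. There are constants $s_0,C$ with the following property. Let $s_0\le s\le T^{1/(2+r)}$, $A=e^{\sqrt{\log s}}$, $y_0>0$ and $0<\bar\delta\le1$. Suppose that an algorithm satisfies
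\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\mathsf I(\alpha_0)\le\Lambda$ for some $\alpha_0<\Pb(sA)$;
\item $\Reg_T\le Ty_0$ on every simple instance;
\item $\E N_w\le s^2/\delta^2$ on every simple instance in which $w$ has gap $\delta\in(0,\bar\delta]$.
\end{enumerate}
Then $\bar\delta/y_0\le s^re^{C\sqrt{\log s}}$.
\end{proposition}

\begin{proposition}\label{prop:upper}
Let $\gamma$ range over a compact subset of $(0,\infty)$. There are $\ell_0,C$, depending only on this set and $K$, such that the following holds for padded elimination when $\ell\ge\ell_0$ and Condition~\ref{cond} is satisfied. On every instance,
\begin{equation}\label{eq:regret}
\Reg_T\le C\sum_{a:\Delta_a>0}\Bigl[T\min\{y_0,\,y_0^2/\Delta_a\}+e^\ell\Delta_a\,b(\Delta_a)\Bigr].
\end{equation}
Moreover, $Z_a$ has a density $\rho_a\phi$ such that, for $0\le z\le\bar z$,
\begin{equation}\label{eq:density}
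\rho_a(z)\le1+C/\ell,\qquad \rho_a(-z)\le1+\gamma+C/\ell .
\end{equation}
If $K=2$ and $\gamma\ge1$, then $Z_{12}$ has a density $\rho_{12}\phi$ with $\rho_{12}(\pm z)\le\gamma+C/\ell$ on the same range. For $z>\bar z$, these ratios are at most $Cz/\bar z$. If the parameters are complete, the bounds stated for $z\le\bar z$ hold for all $z\ge0$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:minimax} and~\ref{thm:gap}]
\emph{Lower bounds.}
For Theorem~\ref{thm:minimax}(i), take $s=\sqrt H\,e^{-\sqrt{\log H}}$, $y_0=\mathsf R/T$ and $\bar\delta=\min\{1,s^2/\mathsf R\}$. Then $sA\le\sqrt H$ and $\Pb(\sqrt H)>e^{-H}\ge\alpha_0$ for large $H$, so (a) holds. Conditions (b) and (c) follow from the definition of $\mathsf R$. Proposition~\ref{prop:lower} gives
\[
\mathsf R\ge\min\{Ts^{-r},\ \sqrt T\,s^{1-r/2}\}\,e^{-C\sqrt{\log s}} .
\]
Since $s^{2+r}\le T$, the second term is the smaller, which proves the bound. The lower bound in part (ii) is the usual minimax bound \citep[Theorem 15.2]{ls}.

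For Theorem~\ref{thm:gap}, let $s^2=\mathsf F\vee s_0^2$. If $s>T^{1/(2+r)}$, there is nothing to prove. Otherwise, on a simple instance whose means differ by $\delta$, the regret is at most $\min\{T\delta,Ks^2/\delta\}\le s\sqrt{KT}$. Apply Proposition~\ref{prop:lower} with $y_0=s\sqrt{K/T}$ and $\bar\delta=1$. It yields $s^{2(1+r)}\ge Te^{-C\sqrt{\log T}}$. For large $T$ this forces $s^2=\mathsf F$ and proves the bound.

\medskip\noindent\emph{Inflation of padded elimination.}
Since $\bar z\ge2\sqrt\ell$, for every $t\le\bar z/2$,
\[
\int_{\bar z}^\infty(z/\bar z)\phi(z)\,dz=\phi(\bar z)/\bar z\le(C/\ell)\Pb(t).
\]
Now integrate the bounds of Proposition~\ref{prop:upper}. The two-sided, left-tailed and two-sample tests are inflated by at most $1+\gamma/2$, $1+\gamma$ and $\gamma$, each up to an additive $C/\ell$. This holds at all critical values up to $\bar z/2$, and at all critical values if the parameters are complete. So the inflation is at most $\Lambda$ when $\gamma\le r-C_1/\ell$, for a suitable constant $C_1$. We take $\gamma=r-C_1/\ell$, except in Theorem~\ref{thm:minimax}(ii). For large $\ell$ we have $\gamma\in[r/2,r]$, and $\gamma\ge1$ in the two-sample case.

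\medskip\noindent\emph{Complete parameters.}
These satisfy Condition~\ref{cond} whenever $\ell$ is large and
\[
e^{2\ell}\,T^{-\min\{\gamma/(2+\gamma),\,1/2\}}\le y_0\le1/\ell .
\]
Indeed, if $\gamma\ge1$, then $\sup b=4\ell/y_0^2\le Te^{-2\ell}$. If $\gamma<1$, then $\bar z=4\sqrt T$ means $y_\star=y_0(4T/\ell)^{\gamma/2}\ge4e^\ell$, so $\sup b=16T/y_\star^2\le Te^{-2\ell}$. In both cases $b(1)=4\ell y_0^{-2/\gamma}$. For $\gamma\le2$ this gives $4e^\ell b(1)\le Ty_0$, which implies \eqref{eq:cond} when $\gamma<1$.

For $\gamma\le2$, the function $yb(y)$ is nondecreasing. Hence \eqref{eq:regret} with $y_0=e^{2\ell}T^{-\gamma/(2+\gamma)}$ gives
\begin{equation}\label{eq:complete}
\mathsf R\le Ce^{2\ell}T^{2/(2+\gamma)} .
\end{equation}
Taking $\gamma=2$ and a large constant $\ell$ proves Theorem~\ref{thm:minimax}(ii); for bounded $T$ we use round-robin sampling.

For every $\gamma$, the function $y^2b(y)$ is nondecreasing. Hence \eqref{eq:regret} with $y_0=e^{2\ell}T^{-\gamma/(2+2\gamma)}$ gives
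\[
\mathsf F\le C\{Ty_0^2+e^\ell b(1)\}\le Ce^{4\ell}T^{1/(1+\gamma)} .
\]
Taking $\ell=\sqrt{\log T}$ proves Theorem~\ref{thm:gap}.

\medskip\noindent\emph{The upper bound in Theorem~\ref{thm:minimax}(i).}
Let $\ell=\sqrt{\log H}$. First suppose $e^{2\ell}H^{(2+r)/4}>\sqrt T$. Then $\log T\asymp\log H$, and \eqref{eq:complete} gives
\[
\mathsf R\le e^{C\ell}T^{2/(2+r)}\le e^{C\ell}\sqrt T\,H^{(2-r)/4}.
\]
Otherwise $H=\log(1/\alpha_0)$, and we take
\[
y_0=e^{2\ell}H^{(2-\gamma)/4}T^{-1/2},\qquad y_\star=y_0H^{\gamma/2}\le1 .
\]
Every relevant critical value is at most $\sqrt{2H}\le\sqrt{\ell H}=\bar z/2$. Also $y_0\le H^{-\gamma/2}\le1/\ell$. The profile is largest at $y_0$ or $y_\star$, where
\[
b(y_0)=4\ell e^{-4\ell}TH^{-(2-\gamma)/2},\qquad b(y_\star)=4\ell e^{-4\ell}TH^{-\gamma/2}.
\]
Both values are at most $Te^{-2\ell}$. If $\gamma<1$, the second is the larger, and \eqref{eq:cond} follows from $(1-\gamma)/2\le(2-\gamma)/4$. Finally, \eqref{eq:regret} gives
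\[
\mathsf R\le C\{Ty_0+e^\ell y_\star b(y_\star)\}\le Ce^{2\ell}\sqrt T\,H^{(2-\gamma)/4}\le e^{C\ell}\sqrt T\,H^{(2-r)/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

All lemmas are proved in Appendix~\ref{app}. The first supplies a test function that gives equal weight to every scale of the $Z$-statistic.

\begin{lemma}\label{lem:psi}
For $1\le s_1<s_2$, let $\psi_{s_1,s_2}(z)$ be zero for $z<s_1$, equal to $1/\{z\phi(z)\}$ on $[s_1,s_2]$, and constant on $[s_2,\infty)$. If $\PP(Q\ge t)\le\Lambda'\Pb(t)$ for all $t\in[s_1,s_2]$, then
\[
\E\psi_{s_1,s_2}(Q)\le\Lambda'\{\log(s_2/s_1)+s_2^{-2}\}.
\]
\end{lemma}

The second says that a low-regret algorithm must measure large gaps accurately.

\begin{lemma}\label{lem:typical}
Assume condition \textup{(b)}. Consider a simple instance with common mean $m$ and $\mu_w=m-\delta$, where $y_0<\delta\le1-m$. Put
\[
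h=\tfrac18\log(\delta/y_0),\qquad \xi=\delta^{-1}\max_a\sup_{n\ge h/\delta^2}|\bar Y_a(n)|.
\]
Then $\PP(N_w\le\min\{h/\delta^2,T/2\})\le2(y_0/\delta)^{1/4}$ and $\E\xi\le2K/\sqrt h$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $k_0=\lfloor\log(sA)\rfloor$, $\delta_1=A^5y_0$, $\delta_2=\bar\delta/A$ and $u=\log(\delta_2/\delta_1)$. We may assume $u>0$, since otherwise the conclusion is immediate. We will prove that
\begin{equation}\label{eq:goal}
u-C(u/A+\sqrt u)\le rk_0+C .
\end{equation}
For large $s$ this first gives $u=O(\log s)$, and then $u\le r\log s+C\sqrt{\log s}$, as required. Note that $k_0/A=O(1)$.

\paragraph{Typical outcomes under an alternative.}
In the setting of Lemma~\ref{lem:typical}, with $\delta\in[\delta_1,\delta_2]$, define
\[
\mathcal E_\delta=\bigl\{h/\delta^2<N_w\le\min\{TA^{-4},\,As^2/\delta^2\},\ \ \xi\le1/4\bigr\}.
\]
Condition (b) gives $\E N_w\le Ty_0/\delta\le TA^{-5}$. Together with (c), Markov's inequality and Lemma~\ref{lem:typical}, this shows that $\PP(\mathcal E_\delta^c)\le C(A^{-1}+h^{-1/2})$. Also $h\ge8$ for large $s$. If a statistic $y$ satisfies $|y-\delta|\le2\delta\xi$ on $\mathcal E_\delta$, then $1/y\ge(1-2\xi)/\delta$ there. Since $8h\ge\log(\delta/\delta_1)$, integration gives
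\begin{equation}\label{eq:mass}
\int_{\delta_1}^{\delta_2}\E\bigl[\one_{\mathcal E_\delta}/y\bigr]\,d\delta\ge u-C(u/A+\sqrt u),
\end{equation}
where each expectation is taken under the instance with gap $\delta$.

\paragraph{The two-sample test.}
Let $v_a=N_a^{-1/2}$. The sampling rule does not depend on $\mu$, so there is a measure $\mm$ on the data such that
\[
d\PP_\mu=\phi_{v_1}(\bar X_1-\mu_1)\,\phi_{v_2}(\bar X_2-\mu_2)\,d\mm .
\]
The density integrates to one over $\mu\in\mathbb R^2$. Hence $\int g\,d\mm\ge\int_\Theta\E_\mu g\,d\mu$ for every statistic $g\ge0$ and every region $\Theta$.

Let $y=|\bar X_1-\bar X_2|$ and $V^2=v_1^2+v_2^2$, and let $\bar R$ be the average of all $T$ rewards. At $\mu=(m,m)$ we have $|Z_{12}|=y/V$, and the density equals $\phi_V(y)\phi_{1/\sqrt T}(\bar R-m)$. Put $q=\int_0^1\phi_{1/\sqrt T}(\bar R-m)\,dm$ and $\psi=\psi_{1,e^{k_0}}$. When $1\le y/V\le e^{k_0}$, we have $\psi(y/V)\phi_V(y)=1/y$. By (a) and Lemma~\ref{lem:psi},
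\begin{equation}\label{eq:two}
2\Lambda(k_0+1)\ge\int_0^1\E_{(m,m)}\psi(|Z_{12}|)\,dm
\ge\int_\Theta\E_\mu\Bigl[\frac qy\,\one\{1\le y/V\le e^{k_0}\}\Bigr]d\mu .
\end{equation}
Let $\Theta$ consist of the instances with larger mean in $[2/A,1-2/A]$ and gap in $[\delta_1,\delta_2]$, with either arm the better one. On $\mathcal E_\delta$ both counts exceed $h/\delta^2$. So $|y-\delta|\le2\delta\xi$, and
\[
1\le\sqrt{h/8}\le y/V\le2s\sqrt A\le e^{k_0}.
\]
The average $\bar R$ differs from a point of $[1/A,1-1/A]$ by a martingale average with variance $1/T$. Chebyshev's inequality gives $\E_\mu(1-q)\le2A^2/T\le1/A$. By \eqref{eq:mass}, the right side of \eqref{eq:two} is at least $2\{u-C(u/A+\sqrt u)\}$. This proves \eqref{eq:goal} with $r=\Lambda$.

\paragraph{Tests of an arm mean.}
Let $\PP_\theta$ denote the instance with $\mu_1=1/2+\theta$ and all other means $1/2$. Write $N=N_1$, $v=N^{-1/2}$, $x=\bar X_1-1/2$ and $y=-x$. As before, there is a measure $\mm$ such that
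\begin{equation}\label{eq:ref}
d\PP_\theta=\phi_v(x-\theta)\,d\mm,
\qquad
\int g\,d\mm\ge\int_\Theta\E_\theta g\,d\theta\quad(g\ge0).
\end{equation}
For $0\le k<k_0$, let
\[
\psi_k=\psi_{e^k,e^{k+1}},\qquad\theta_k=A\max\{y_0,\ e^{k+1}/\sqrt T\}.
\]
We have $\theta_k\le1/4$, because $y_0<A^{-6}$ and $A^2s/\sqrt T\le A^2s^{-r/2}$. We will average the inflation constraint over $\theta\in[\theta_k,2\theta_k]$.

We first show that the outcomes with $N>T/2$ use up one unit of each tail. Let $d=e^{k+1}\sqrt{2/T}$, so that $d/\theta_k\le2/A$. If $N>T/2$ and $x\in[\theta_k+d,2\theta_k-d]$, then for either sign,
\[
\int_{\theta_k}^{2\theta_k}\psi_k\bigl(\pm(x-\theta)/v\bigr)\phi_v(x-\theta)\,d\theta\ge\int_{e^k}^{e^{k+1}}\frac{dz}z=1 .
\]
For $\theta\ge\theta_k$, condition (b) gives $\PP_\theta(N\le T/2)\le2/A$. The maximal inequality for reverse martingales gives $\PP_\theta(N>T/2,\,|x-\theta|>d)\le2/(Td^2)\le e^{-2k}$. Using both parts of \eqref{eq:ref},
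\begin{align*}
\frac1{\theta_k}\int_{\theta_k}^{2\theta_k}\E_\theta[\psi_k(\pm Z_1);N>T/2]\,d\theta
&\ge\frac1{\theta_k}\int_{\theta_k+2d}^{2\theta_k-2d}\PP_\theta(N>T/2,\,|x-\theta|\le d)\,d\theta\\
&\ge1-C/A-e^{-2k}.
\end{align*}
By Lemma~\ref{lem:psi}, the left-tailed constraint gives $\E_\theta\psi_k(-Z_1)\le\Lambda(1+e^{-2k})$. The two-sided constraint gives $\E_\theta[\psi_k(Z_1)+\psi_k(-Z_1)]\le2\Lambda(1+e^{-2k})$. Subtract the preceding bound once or twice, respectively, and sum over $k$. In both cases,
\begin{equation}\label{eq:left}
\sum_{k<k_0}\frac1{\theta_k}\int_{\theta_k}^{2\theta_k}\E_\theta[\psi_k(-Z_1);N\le T/2]\,d\theta\le rk_0+C .
\end{equation}

Next we bound the left side of \eqref{eq:left} from below. Let
\[
\mathcal D=\{N\le TA^{-4},\ y\ge\delta_1/2,\ 1\le y/v\le2s\sqrt A\}.
\]
Substituting $\theta=\tau\theta_k$ shows that the left side is at least
\[
\int_{\mathcal D}\int_1^2\sum_{k<k_0}\frac{\one\{e^k\le(y+\tau\theta_k)/v<e^{k+1}\}}{y+\tau\theta_k}\,d\tau\,d\mm .
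\]
Fix a point of $\mathcal D$ and $\tau\in[1,2]$. Let $k^\star=\lfloor\log(2y/v)\rfloor$, so that $0\le k^\star<k_0$. Then
\[
\theta_{k^\star}\le A\max\{y_0,\ 2ey\sqrt{N/T}\}\le6y/A,
\]
and hence $(y+\tau\theta_{k^\star})/v\le2y/v<e^{k^\star+1}$. Take the least $k\le k^\star$ with $(y+\tau\theta_k)/v<e^{k+1}$. Since $\theta_k$ is nondecreasing and $y/v\ge1$, this $k$ also has $(y+\tau\theta_k)/v\ge e^k$. The inner sum is therefore at least $1/\{y(1+12/A)\}$, and \eqref{eq:left} gives
\[
\int_{\mathcal D}y^{-1}\,d\mm\le rk_0+C .
\]
Under $\PP_{-\delta}$ we have $\mathcal E_\delta\subseteq\mathcal D$. Now \eqref{eq:ref} and \eqref{eq:mass} prove \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}
\begin{proof}
We keep the notation of \eqref{eq:ref}. Condition (b) holds with $y_0=\sqrt{KF_0(\log T)/T}$. For $\delta\in[T^{-1/4},1/2]$ and large $T$, we have $h\ge(\log T)/40$ and $\E_{-\delta}N\le F_0(\log T)/\delta^2$. By Lemma~\ref{lem:typical} and Markov's inequality, with $\PP_{-\delta}$-probability at least $1/2$,
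\[
h/\delta^2<N\le4F_0(\log T)/\delta^2\qquad\text{and}\qquad\delta/2\le y\le3\delta/2 .
\]
On this event $y/v\in[s_1,s_2]$, where $s_1=\sqrt{(\log T)/160}$ and $s_2=3\sqrt{F_0\log T}$. Under $\PP_0$ we have $Z_1=-y/v$. So \eqref{eq:ref} gives
\[
\E_0\psi_{s_1,s_2}(-Z_1)\ge\int\frac{\one\{s_1\le y/v\le s_2\}}y\,d\mm\ge\int_{T^{-1/4}}^{1/2}\frac{d\delta}{3\delta}\ge c\log T .
\]
The ratio $s_2/s_1$ does not depend on $T$. By Lemma~\ref{lem:psi}, some $t\in[s_1,s_2]$ has $\PP_0(Z_1\le-t)\ge c\,\Pb(t)\log T$. Take $\alpha=\Pb(t)\ge\Pb(s_2)\ge T^{-C}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

In this subsection the assumptions and constants are those of Proposition~\ref{prop:upper}. We run the algorithm for all mean vectors $\mu\in\mathbb R^K$ at once, using the same centered rewards. The pilot then estimates every gap up to a random factor that does not depend on $\mu$.

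\begin{lemma}\label{lem:pilot}
There is a function $\Xi\ge1$ of the centered rewards, with each moment bounded by a constant, such that for all $\mu\in\mathbb R^K$ and every loser $a$,
\[
\Delta_W\le3\Xi y_0,\qquad|\log b(G_a)-\log b(\Delta_a)|\le C(1+\log\Xi).
\]
\end{lemma}

\begin{lemma}\label{lem:padding}
Each loser receives at most $2Te^{-\ell}$ pulls, and the losers together receive at most $T/4$. Each arm's final count is at least $\ell$ times its pilot count. Let $(Q,B)$ be either $(N_a,b(G_a))$ for a loser $a$, or $(T-N_W,B_{K-1})$. Then $Q\ge2$ and
\[
\PP(Q=n\mid\text{\rm rewards})\le\frac{\one\{1/2\le n/B\le2e^\ell\}}{\ell(n-1)} .
\]
\end{lemma}

The next lemma bounds the density of a statistic by probabilities of allocations under shifted means. Fix an arm $a$, and let $\PP^x$ be the law obtained by replacing $\mu_a$ with $x$.

\begin{lemma}\label{lem:shift}
For $z\in\mathbb R$, put $x_n=\mu_a+z/\sqrt n$. Then $Z_a$ has a density $\rho_a\phi$ with
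\[
\rho_a(z)\le(1+1/\ell)\sum_n\PP^{x_n}(N_a=n).
\]
If $K=2$, then $Z_{12}$ has a density $\rho_{12}\phi$ with $\rho_{12}(z)\le(1+1/\ell)\sum_{n\le T/4}p_n$. Here $p_n$ is the probability that the loser receives $n$ pulls when the difference of the means is $\mu_1-\mu_2+zV_n$, and $V_n^2=1/n+1/(T-n)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:pilot}, $\PP(W=a)\le C(y_0/\Delta_a)^i$ for $i=1,2$. Together with Lemma~\ref{lem:padding}, it also gives $\E[N_a;a\ne W]\le Ce^\ell b(\Delta_a)$. This proves \eqref{eq:regret}.

For the density bounds, $\chi$ denotes a quantity of the form $C(1+\log\Xi)$, with $C$ changing from line to line. Thus $\E\chi\le C$. Let $\lambda$ be the measure with mass $1/(n-1)$ at each integer $n\ge2$. It satisfies
\begin{equation}\label{eq:lambda}
\lambda([t,e^ut])\le u+2\qquad(t>0,\ u\ge0).
\end{equation}
Fix $z\in\mathbb R$ and define
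\[
\mu'=\max_{c\ne a}\mu_c,\qquad\theta=\mu_a-\mu',\qquad D=|\theta|\vee y_0\le1,\qquad\pi(x)=\PP^x(W=a).
\]
We first claim that
\begin{equation}\label{eq:holder}
|\pi(x)-\pi(\mu_a)|\le C\sqrt{|x-\mu_a|/D}\qquad\text{if }|x-\mu_a|\le D/2 .
\end{equation}
The winner depends on at most $m_0\le2/y_0^2$ rewards of arm $a$. By Pinsker's inequality, the left side is at most $|x-\mu_a|/y_0$, which suffices if $D=y_0$. If $D=|\theta|$, Lemma~\ref{lem:pilot} shows that $\pi(x)$ and $\pi(\mu_a)$ are both within $Cy_0/D$ of $\one\{\theta>0\}$. The geometric mean of the two bounds gives \eqref{eq:holder}.

Split the sum in Lemma~\ref{lem:shift} as $S_{\rm lose}+S_{\rm win}$, according to whether arm $a$ loses or wins.

\paragraph{Outcomes in which the arm loses.}
Under $\PP^{x_n}$, arm $a$ has gap $(\theta+z/\sqrt n)_-$. By Lemmas~\ref{lem:pilot} and~\ref{lem:padding}, $S_{\rm lose}\le\ell^{-1}\E\lambda(\mathcal A)$, where
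\[
\mathcal A=\Bigl\{n\le2Te^{-\ell}:\ a\text{ loses with mean }x_n,\ \ e^{-\chi}\le\frac n{b((\theta+z/\sqrt n)_-)}\le e^{\ell+\chi}\Bigr\}.
\]
Call an integer $2\le n\le2Te^{-\ell}$ \emph{near} if $|z|/\sqrt n\le D/2$, and \emph{far} if $|z|/\sqrt n>4\Xi D$. The remaining integers in this range have $\lambda$-mass at most $\chi$. So $S_{\rm lose}\le S_{\rm near}+S_{\rm far}+C/\ell$, where the first two terms are the contributions of the near and far parts of $\mathcal A$.

For near $n$ we have $b((\theta+z/\sqrt n)_-)\asymp b(\theta_-)$. This is because $b$ is constant on $[0,y_0]$ and $\log b$ is Lipschitz in $\log y$. Up to a set of mass $\chi$, the near part of $\mathcal A$ therefore lies in the deterministic interval $I=[b(\theta_-),e^\ell b(\theta_-)]$. By \eqref{eq:lambda} and \eqref{eq:holder},
\begin{equation}\label{eq:near}
S_{\rm near}\le\frac1\ell\sum_{n\in I\text{ near}}\frac{1-\pi(x_n)}{n-1}+\frac C\ell\le1-\pi(\mu_a)+\frac C\ell .
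\end{equation}
The last step uses $\sum_{n\ge n_1\vee2}(n_1/n)^{1/4}/(n-1)\le C$ with $n_1=4z^2/D^2$.

If $z\ge0$ and $n$ is far, then $x_n-\mu'>3\Xi y_0$, so arm $a$ wins. Thus $S_{\rm far}=0$ for $z\ge0$. If $z<0$ and $n$ is far, the gap is within a factor two of $y=|z|/\sqrt n>y_0$. Since $n/b(y)=z^2/\zeta(y)^2$, membership in $\mathcal A$ implies
\[
\log|z|-\ell/2-\chi\le\log\zeta(y)\le\log|z|+\chi .
\]
Suppose $|z|\le\bar z$. Then $\log\zeta$ has slope $1/\gamma$ in $\log y$ wherever $\zeta(y)<|z|$, and its slope is bounded below everywhere. So $\log y$ lies in an interval of length $\gamma\ell/2+\chi$, and $\log n$ lies in an interval of twice that length. Hence
\begin{equation}\label{eq:far}
S_{\rm far}\le\gamma+C/\ell\qquad(-\bar z\le z<0).
\end{equation}
For $z<-\bar z$, the same argument gives \eqref{eq:far} with $\gamma$ replaced by $\gamma\vee1$ if $y_\star\ge1$, and by $\gamma\vee2$ otherwise.

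\paragraph{Outcomes in which the arm wins.}
Write $N_a=T-M$, where $M\le T/4$. Put
\[
g_M=\theta+\frac z{\sqrt{T-M}},\qquad\beta(g)=\sum_{c\ne a}b(g_++\mu'-\mu_c).
\]
Note that $|g_M-g_0|$ lies between $|z|MT^{-3/2}/2$ and $|z|MT^{-3/2}$. By Lemmas~\ref{lem:pilot} and~\ref{lem:padding}, $S_{\rm win}\le\ell^{-1}\E\lambda(\mathcal B)$, where
\[
\mathcal B=\bigl\{M\le T/4:\ a\text{ wins with mean }x_{T-M},\ \ e^{-\chi}\le M/\beta(g_M)\le e^{\ell+\chi}\bigr\}.
\]
Let $\eta=\log(z/\bar z)$ if $\gamma<1$ and $\bar z<z\le4\sqrt T$, and let $\eta=0$ otherwise. We claim that there is a deterministic set $I'$ with
\begin{equation}\label{eq:window}
\lambda(I')\le\ell+2,\qquad\lambda(\mathcal B\setminus I')\le\chi+\eta .
\end{equation}
If $z\ge0$ and $\gamma\ge1$, then $b$ is nonincreasing, and so is $M\mapsto\beta(g_M)$. Thus $\log\{M/\beta(g_M)\}$ grows at least as fast as $\log M$, and $I'=\{M\le T/4:1\le M/\beta(g_M)\le e^\ell\}$ satisfies \eqref{eq:window}.

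In the other cases take $I'=[\beta(g_0),e^\ell\beta(g_0)]$, and let $D'=|g_0|\vee y_0$. If $|g_M-g_0|\le D'/2$, then $\beta(g_M)\asymp\beta(g_0)$. Such $M$ contribute at most $\chi$ to $\lambda(\mathcal B\setminus I')$. It remains to show that $|g_M-g_0|\le e^{\chi+\eta}D'$ on $\mathcal B$, since this confines the other values of $\log M$ to an interval of length $\chi+\eta$. There are three cases.
\begin{itemize}
\item If $z<0$, winning requires $g_M\ge-3\Xi y_0$. Hence $0\le g_0-g_M\le4\Xi D'$.
\item If $z>4\sqrt T$, then $g_M-g_0\le z/(4\sqrt T)\le g_0$.
\item If $0\le z\le4\sqrt T$ and $\gamma<1$, all arguments of $b$ in $\beta(g_M)$ are at most $8$. So $M\le e^{\ell+\chi}\sup_{y\le1}b(y)$, and \eqref{eq:cond} gives $g_M-g_0\le e^\chi y_0z/\bar z$.
\end{itemize}
This proves \eqref{eq:window}, and therefore
\begin{equation}\label{eq:win}
S_{\rm win}\le\max_{M\le T/4}\pi(x_{T-M})+(C+\eta)/\ell .
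\end{equation}

\paragraph{Combining the two kinds of outcome.}
If no $n$ is near, then $S_{\rm near}=0$. If some $n$ is near, then $|z|\le D\sqrt{T/2}\,e^{-\ell/2}$, so $|x_{T-M}-\mu_a|\le De^{-\ell/2}$. In that case \eqref{eq:holder} bounds the maximum in \eqref{eq:win} by $\pi(\mu_a)+C/\ell$. Using \eqref{eq:near}, in both cases
\[
S_{\rm near}+S_{\rm win}\le1+(C+\eta)/\ell .
\]
Adding $S_{\rm far}$ proves \eqref{eq:density}, and the bound $C|z|/\bar z$ for $|z|>\bar z$.

For complete parameters, $\eta=0$ always and $y_\star\ge1$. The only case not yet covered is $\gamma<1$ and $z<-4\sqrt T$. Here no $n$ is near, and $g_M\le-3$, so $\pi(x_{T-M})\le\PP(\Xi y_0\ge1)\le C/\ell$. Since $S_{\rm far}\le1+C/\ell$, we get $\rho_a(z)\le1+C/\ell$, which is enough.

\paragraph{The two-sample statistic.}
Let $\delta=\mu_1-\mu_2$ and $y(n)=|\delta|\vee(|z|/\sqrt n)$. For $n\le T/4$ we have $1\le V_n\sqrt n\le\sqrt2$. So $|\delta+zV_n|\asymp y(n)$ outside a set of $\lambda$-mass at most $C$. Lemmas~\ref{lem:pilot}--\ref{lem:shift} give
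\[
\rho_{12}(z)\le\frac{1+1/\ell}{\ell}\Bigl(C+\E\lambda\{n:\ e^{-\chi}\le n/b(y(n))\le e^{\ell+\chi}\}\Bigr).
\]
Consider $\log\{n/b(y(n))\}$ as a function of $\log n$. Its slope is $1$ where $y(n)=|\delta|$, and is $d\log\zeta/d\log y$ at $y(n)$ elsewhere. Since $\gamma\ge1$, the slope is at least $1/\gamma$, except where $y(n)=|z|/\sqrt n\in(y_\star,1)$, where it is $1/2$. This exceptional range is empty for complete parameters. If $|z|\le\bar z$, then $n/b(y(n))=z^2/\zeta(y(n))^2<1$ throughout it. In both cases the displayed set has mass at most $\gamma\ell+\chi$. In general its mass is at most $(\gamma\vee2)\ell+\chi$. This completes the proof.
\end{proof}

\section{Concluding Remarks}

We have determined the regret exponents for keeping conventional $p$-values correct up to a factor $\Lambda$ after a Gaussian bandit experiment. For the two-sided and two-sample tests, the minimax rate is attainable above $\Lambda=2$ and unattainable below it. Logarithmic regret, in the uniform sense measured by $\mathsf F$, is incompatible with every finite factor.

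Some questions remain. Our upper and lower bounds differ by a factor $e^{O(\sqrt{\log T})}$. In particular, they do not decide whether $O(\sqrt T)$ regret is possible at the critical factor itself. The constant in Corollary~\ref{cor:ci} is $e^{O(1/(\Lambda-2))}$ as $\Lambda\downarrow2$, so a practical design near the critical factor would need a finer analysis. The algorithm also uses the horizon and the variance, and we have not tracked the dependence on $K$. Finally, the normal approximation has large relative error in the far tails of non-Gaussian data even under i.i.d.\ sampling. For such rewards, the natural counterpart of our question concerns the exact fixed-sample $p$-value of the model.

\appendix
\section{Proofs of Lemmas~\ref{lem:psi}--\ref{lem:shift}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
The function $z\phi(z)$ decreases on $[1,\infty)$. So $\psi_{s_1,s_2}$ is a nonnegative mixture of the indicators $\one\{z\ge t\}$ with $t\in[s_1,s_2]$. It follows that
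\[
\E\psi_{s_1,s_2}(Q)\le\Lambda'\int\psi_{s_1,s_2}\,\phi=\Lambda'\Bigl\{\log\frac{s_2}{s_1}+\frac{\Pb(s_2)}{s_2\phi(s_2)}\Bigr\}.
\]
Finally, $\Pb(s_2)\le\phi(s_2)/s_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Let $E=\{N_w\le\min\{h/\delta^2,T/2\}\}$. Let $\PP'$ and $\PP''$ be the laws with $\mu_w=m+\delta$ and $\mu_w=m-3\delta$. The first is a simple instance, so (b) gives $\PP'(E)\le2y_0/\delta$. The second is used only as a probability measure. The Gaussian likelihoods satisfy
\[
\Bigl(\frac{d\PP}{d\PP'}\Bigr)^2=e^{4\delta^2N_w}\,\frac{d\PP''}{d\PP'} .
\]
By the Cauchy--Schwarz inequality, $\PP(E)^2\le e^{4h}\,\PP'(E)\le2(y_0/\delta)^{1/2}$. For the second claim, $\bar Y_a(n)$ is a reverse martingale. Doob's inequality gives $\|\sup_{n\ge h/\delta^2}|\bar Y_a(n)|\|_2\le2\delta/\sqrt h$, and we sum over the arms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
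Define
\[
D_j=\max_a|\bar Y_a(m_j)|,\qquad\Xi=1+y_0^{-1}\sum_{j=0}^J4D_j\one\{4D_j>y_j\}.
\]
We have $m_jy_j^2\ge2^{(2-\kappa)j}$. Gaussian tail bounds give, for every $p\ge1$,
\[
\|D_j\one\{4D_j>y_j\}\|_p\le C_p\,2^jy_0\exp\{-c_p2^{(2-\kappa)j}\}.
\]
These terms are summable, so each moment of $\Xi$ is bounded. By definition, $2D_j\le(y_j+\Xi y_0)/2$ for every $j$.

The best true mean among the active arms can drop at a stage $j\ge1$ only if $2D_j>y_j$. It then drops by at most $2D_j$, since the leader survives. The total drop before any stage is thus at most $\Xi y_0/2$. It follows that an arm $a$ surviving stage $j\ge0$ has
\[
\Delta_a\le\Xi y_0/2+y_j+2D_j\le3\Xi y_j .
\]
Taking $j=0$ proves the first claim.

An arm removed at a stage $j<J$ survived stage $j+1$, so $\Delta_a\le6\Xi G_a$. An arm removed at a stage $j\ge1$ has $y_j\le\Delta_a+2D_j$, so $G_a\le2\Delta_a+\Xi y_0$. In all cases, $G_a$ is within a factor $6\Xi$ of $\tilde\Delta_a=(\Delta_a\vee y_0)\wedge y_J$. Since $b(\tilde\Delta_a)=b(\Delta_a)$ and $\log b$ is Lipschitz in $\log y$, the second claim follows.
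\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:padding}]
Given the rewards and $U$, the fractional part of $e^UB_{i-1}+U'$ is uniform. So in both cases $Q$ has the conditional law of $\lfloor e^UB+U'\rfloor$, and $B-1<Q<e^\ell B+1$.

The slope of $\log b$ in $\log y$ is at least $-\kappa$, so $b(y_j)\ge4\ell y_0^{-2}2^{-\kappa j}$, and $b\ge4\ell$ on $[0,1]$. By Condition~\ref{cond}, $b$ is nondecreasing on $[1,\infty)$, so $b\ge4\ell$ everywhere. Hence $b(y_j)\ge2\ell m_j$, and a loser removed at stage $j$ receives at least $\ell m_j$ pulls.

Since $\sup b\le Te^{-2\ell}$, each loser receives at most $2Te^{-\ell}$ pulls. For large $\ell$ their total is at most $T/4$. The winner then receives at least $3T/4\ge b(y_0)\ge\ell m_0$ pulls.

Finally, given $U'$, the event $\lfloor e^UB+U'\rfloor=n$ confines $U$ to an interval of length $\log\{(n+1-U')/(n-U')\}\le1/(n-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
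Let $\mathbf Y$ be a standard Gaussian vector and $\mathbf e$ a unit vector. Let $\mathbf Y'$ and $\mathbf e'$ be their restrictions to a set of coordinates on which $\|\mathbf e'\|^2\le1/\ell$. Given $\langle\mathbf e,\mathbf Y\rangle=z$, the law of $\mathbf Y'$ is $\mathcal N(z\mathbf e',\,I-\mathbf e'\mathbf e'^{\top})$. Its density is at most $(1-1/\ell)^{-1/2}\le1+1/\ell$ times the density of $\mathcal N(z\mathbf e',I)$.

For each fixed $n$, the statistic $\sqrt n\,\bar Y_a(n)$ is standard normal. So $Z_a$ has density $\rho_a\phi$, where
\[
\rho_a(z)=\sum_n\PP\bigl(N_a=n\bigm|\sqrt n\,\bar Y_a(n)=z\bigr).
\]
By Lemma~\ref{lem:padding}, the event $\{N_a=n\}$ is determined by the first $\lfloor n/\ell\rfloor$ rewards of arm $a$, the rewards of the other arms, and $(U,U')$. Apply the comparison above with $\mathbf e=n^{-1/2}(1,\dots,1)$. The shift $z\mathbf e'$ replaces $\mu_a$ by $x_n$, which proves the first claim.

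For $Z_{12}$, fix an allocation $(n_1,n_2)$ and let $V^2=1/n_1+1/n_2$. Let $\mathbf e$ have entries $1/(n_1V)$ on the first $n_1$ rewards of arm 1, and $-1/(n_2V)$ on the first $n_2$ rewards of arm 2. The event $\{N_1=n_1\}$ depends only on $(U,U')$ and the first $\lfloor n_a/\ell\rfloor$ rewards of each arm $a$. So $\|\mathbf e'\|^2\le1/\ell$, and the shift changes $\mu_1-\mu_2$ by $zV$. The algorithm depends on the means only through their difference, and the allocations $(n,T-n)$ and $(T-n,n)$ share the value $V=V_n$. Their two terms therefore add up to at most $(1+1/\ell)p_n$.
\end{proof}

\end{document}
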